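\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\ii}{\mathrm i}
\newcommand{\gb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Mutual information for overlapping hypergraph block models\\ and overcomplete tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove single-letter formulas for the mutual information and the optimal estimation error when an order-$p$ tensor on $n$ nodes, with $k$ hidden parameters per node, is sampled at order $nk$ random entries through a general channel. This covers hypergraphs with $k$ overlapping two-group partitions, as well as noisy and one-bit tensor completion, symmetric or not, in canonical or tensor-ring format. The formulas hold whenever $k\to\infty$ and $k=o(n^{p-1})$, so the rank may far exceed the dimension. For Gaussian factors, Gaussian noise and $p\ge3$, they show that $nk$ samples do not allow any prediction of a new entry, while $(1+\varepsilon)nk$ samples determine the tensor up to an error that vanishes with the noise. The proof combines adaptive interpolation with an approximate integration by parts formula for dependent replicas.
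\end{abstract}

\section{Introduction}

In the stochastic block model each node carries a hidden label, and the probability of a link depends on the labels of its end points. The mutual information between the labels and the graph locates the threshold for recovery. For two groups and diverging degree it is given by a scalar variational formula \cite{DAM,LM}. Barbier, Chan and Macris \cite{BCM} found a direct proof, valid for unequal groups and every growth rate of the degree. It combines the adaptive interpolation method \cite{BM} with an approximate integration by parts in the edge variables.

That setting has one hidden partition, which changes the link probabilities by a vanishing relative amount. The graph therefore enters the formula only through a signal-to-noise ratio. Here we let each node belong to many groups at once, as in the overlapping model of \cite{AS}. A link joins $p$ nodes, and its probability is a non-linear function of the affinity accumulated over $k$ partitions. The affinities form a tensor of rank $k$, so this is a tensor completion problem with a non-Gaussian channel. We are mainly interested in $p\ge3$, where the problem remains meaningful for $k\gg n$: the number of unknowns reaches the number of entries only when $k$ is of order $n^{p-1}$.

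Known sample complexity bounds for noisy tensor completion lose factors that depend on the rank or the dimension, see for example \cite{BaMo,MS,GPY}. Exact formulas have been proved for fully observed tensors of fixed rank in Gaussian noise \cite{LMLKZ,BMM,CMX}, and for matrices of slowly growing rank \cite{Re,BKR}. For large rank and a general channel, Kabashima et al.\ \cite{KKMSZ} derived a replica formula for matrices from a Gaussian ansatz, which was later found to be inexact at linear rank \cite{MKMZ}. Cavaliere et al.\ \cite{CNYOY} argued with the replica method that a formula of this type is exact for sparsely sampled tensors when $n$ grows faster than every power of $k$.

We prove the formula in the whole range $1\ll k\ll n^{p-1}$. For hypergraphs this is the range from slowly diverging degree to slowly vanishing density. We also show that the answer is the same for a class of tensor formats that includes the canonical one and tensor rings.

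The main difficulty is to justify the Gaussian ansatz, namely that an unobserved entry has a Gaussian posterior. In generalized linear models this follows from the independent Gaussian design \cite{BKMMZ,Re2}. Here the design is made of other unknown rows. Central limit theorems for inner products such as \cite{JLV} need independence and log-concavity, and neither is available. Our argument has two steps. First, overlaps concentrate against every test matrix of small entropy, even one that depends on the signal. Second, this property alone implies an approximate Gaussian integration by parts formula for the entries of the tensor. The idea is that the error in the formula can be estimated without bias from data that say almost nothing about a given row.

The boundary case $k\asymp n^{p-1}$, in which a positive fraction of the entries is seen, is not treated. Neither are efficient algorithms.

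\section{Setting and results}

Fix $p\ge2$. The $n$ nodes are divided into known classes $V_1,\dots,V_d$ with $|V_c|/n\to\beta_c>0$. Each mode $\ell\le p$ of the tensor is assigned a class $c(\ell)$. Symmetric tensors and hypergraphs correspond to $d=1$, and asymmetric tensors to $d=p$, $c(\ell)=\ell$. Let $\Omega$ be the set of tuples $e=(i_1,\dots,i_p)$ of distinct nodes with $i_\ell\in V_{c(\ell)}$.

Node $i$ has a hidden row $X_i\in\R^k$. The $N\equiv nk$ entries of $X$ are independent. In class $c$ they have a fixed law $P_c$, which is centered and sub-Gaussian with variance one. Given a known \emph{core} $\T\in(\R^k)^{\otimes p}$ of unit Frobenius norm, set
\[
Z_e=Z_e(X)\equiv \T\cdot(X_{i_1}\otimes\dots\otimes X_{i_p}).
\]
The channel is a function $\varphi(y,z)\ge0$, where $y$ ranges over a standard probability space $(\cY,\nu)$. Conditionally on $X$, one observes a Poisson process $G$ of labeled hyperedges $(e,y)\in\Omega\times\cY$ with intensity
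\begin{equation}\label{model}
\frac{\alpha N}{|\Omega|}\,\varphi(y,Z_e)\,\nu(dy),\qquad\alpha>0 .
\end{equation}
We work under the following hypotheses.
\begin{itemize}
\item[(h1)] (Rank) $k\to\infty$ and $k=o(n^{p-1})$.
\item[(h2)] (Spread core) Every flattening of $\T$ into a matrix, obtained by splitting the modes into two non-empty groups, has operator norm at most $k^{-1/2}$.
\item[(h3)] (Symmetry) Consider all $d$-tuples of $k\times k$ permutation matrices such that $\pi_{c(1)}\otimes\dots\otimes\pi_{c(p)}$ fixes $\T$. For each $c$ there is a subspace of $\R^k$ of codimension $o(k)$ on which every matrix commuting with all these $\pi_c$ acts as a scalar.
\item[(h4)] (Channel) The map $z\mapsto\varphi(\cdot,z)\in L^1(\nu)$ is bounded, continuous at almost every $z$, and not almost everywhere constant. The function $\kappa(z)\equiv\int\varphi\ln\varphi\,d\nu$ is continuous at almost every $z$ and grows at most polynomially.
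\end{itemize}

The two basic cores are
\[
Z_e=\frac1{\sqrt k}\sum_{j=1}^kX_{i_1j}\cdots X_{i_pj}\qquad\text{and}\qquad Z_e=k^{-p/4}\Tr(X_{i_1}\cdots X_{i_p}).
\]
The first is the \emph{canonical format} of rank $k$, for any $d$. Each flattening has $k$ equal non-zero singular values, and (h3) holds with the subspace $\mathbf 1^\perp$. The second is the \emph{tensor ring}, where $d=p\ge3$ and each row is a $\sqrt k\times\sqrt k$ matrix. A flattening that cuts $b\ge2$ bonds of the ring has $k^{b/2}$ equal non-zero singular values. Each bond index can be permuted separately, so (h3) holds with $\mathbf 1^\perp\otimes\mathbf 1^\perp$.

For the \emph{overlapping block model}, take the canonical format with $d=1$ and let $\cY$ be a single point. Let each entry of $X$ equal $\sqrt{(1-r)/r}$ with probability $r$ and $-\sqrt{r/(1-r)}$ otherwise. Each column of $X$ is then an asymmetric two-group partition as in \cite{BCM}, and $G$ is a $p$-uniform hypergraph with link function $\varphi(z)$ and degrees of order $k$. For \emph{tensor completion}, let $\varphi(y,z)\nu(dy)$ be the law of a measurement of $z$, for instance $z$ plus Gaussian noise, or the sign of $z$. Then $G$ consists of about $\alpha nk$ measurements of uniformly sampled entries. In both cases a vanishing fraction of the hyperedges is repeated.

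We now define the potential. Let $\iota_c(R)$ be the mutual information of the scalar channel $\sqrt R\,x+w$, with $x\sim P_c$ and $w\sim\mathcal N(0,1)$. Put
\[
\Gamma_c(q)\equiv\sup_{R\ge0}\Big\{\iota_c(R)-\frac{R(1-q)}2\Big\},\qquad q\in[0,1].
\]
For $s\in[0,1]$ write a standard Gaussian as $Z=\sqrt s\,V+\sqrt{1-s}\,V'$, with $V,V'$ independent standard Gaussians. For a function $g$ let $g_s\equiv\E[g(Z)|V]$. For $q\in[0,1]^d$ set
\begin{gather*}
\cK(s)\equiv\E\int\varphi(y,\cdot)_s\ln\varphi(y,\cdot)_s\,\nu(dy),\qquad s(q)\equiv\prod_{\ell=1}^pq_{c(\ell)},\qquad \cI(q)\equiv\cK(1)-\cK(s(q)),\\
\Phi_\alpha(q)\equiv\sum_{c=1}^d\beta_c\Gamma_c(q_c)+\alpha\,\cI(q).
\end{gather*}
The function $\cK$ is continuous, convex and strictly increasing (Lemma \ref{lem:K}). Our main result is the replica formula
\begin{equation}\label{RS}
\lim_{n\to\infty}\frac1{nk}I(X;G)=\min_{q\in[0,1]^d}\Phi_\alpha(q),
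\end{equation}
which we prove as two bounds.

\begin{theorem}[Upper bound]\label{thm:ub}
Under (h1)--(h4), $\limsup_n I(X;G)/N\le\min_q\Phi_\alpha(q)$.
\end{theorem}
\begin{theorem}[Lower bound]\label{thm:lb}
Under (h1)--(h4), $\liminf_n I(X;G)/N\ge\min_q\Phi_\alpha(q)$.
\end{theorem}

The minimizer gives the optimal mean-square error. For measurable $F\subset\cY$ write $\varphi_F(z)\equiv\int_F\varphi(y,z)\nu(dy)$.

\begin{theorem}[Optimal estimation]\label{thm:mmse}
Assume (h1)--(h4), and that all minimizers of $\Phi_\alpha$ have the same value $s_*$ of $s(q)$. This holds for all but countably many $\alpha$. Let $g$ be continuous almost everywhere, with at most polynomial growth. Then for $e\in\Omega$,
\[
\liminf_{n\to\infty}\mmse\big(g(Z_e)\,|\,G\big)\ge\E(g(Z)-g_{s_*})^2 .
\]
The error converges to the right side if $g=\varphi_F$ for some $F$. It does so for every $g$ if $s_*<1$ and some $\varphi_F$ is monotone and non-constant. In that case $\mmse(Z_e|G)\to1-s_*$.
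\end{theorem}

\begin{corollary}[Sample complexity of tensor completion]\label{cor}
Assume (h1)--(h3), $p\ge3$, Gaussian factors and additive Gaussian noise of variance $\Delta>0$. Let $d=1$, or $d=p$ with $c(\ell)=\ell$ and equal classes. The limit in \eqref{RS} is
\begin{equation}\label{gauss}
\min_{0\le q<1}\frac12\Big\{-\ln(1-q)-q+\alpha\ln\Big(1+\frac{1-q^p}\Delta\Big)\Big\}.
\end{equation}
If $\alpha\le1$, then $\mmse(Z_e|G)\to1$ for every $\Delta>0$. If $\alpha>1$, then $\lim_{\Delta\to0}\limsup_n\mmse(Z_e|G)=0$.
\end{corollary}

\emph{Remark 1:} The threshold for non-trivial link prediction is
\[
\alpha_c=\inf_{q:\,s(q)>0}\frac{\sum_c\beta_c\Gamma_c(q_c)}{\cK(s(q))-\cK(0)}.
\]
The numerator is at least a constant times $|q|^2$. By convexity the denominator is at most a constant times $|q|^p$. So $0<\alpha_c<\infty$, and for $p\ge3$ the transition is discontinuous for every prior and channel.

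\emph{Remark 2:} Take $p=2$, $d=1$ and, formally, $\varphi=1+\delta z$ with $\delta\to0$ and $2\alpha\delta^2=\lambda$. The potential becomes $\Gamma(q)+\lambda(1-q^2)/4$. By Legendre duality its minimum is $\min_R\{\iota(R)+(\lambda-R)^2/(4\lambda)\}$, the formula of \cite{BCM}.

\emph{Remark 3:} The condition $k=o(n^{p-1})$ cannot be dropped from Corollary \ref{cor}. If $k\asymp n^{p-1}$, the entry $Z_e$ is itself measured with probability bounded below, for every $\alpha>0$.

\medskip
Theorem \ref{thm:mmse} and Corollary \ref{cor} are proved in Appendix \ref{app:mmse}. Throughout, $C$ denotes constants independent of $n$, $H$ is discrete entropy and $h$ is differential entropy. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_r$ for the operator, Frobenius and Schatten norms. We identify $|V_c|/n$ with $\beta_c$, which affects only $o(1)$ terms.

\section{Adaptive path interpolation}

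For $t\ge0$ and $R\in[0,\infty)^d$ the interpolating model has data $\cD=(G_t,Y)$. Here $G_t$ is the process \eqref{model} with $\alpha$ replaced by $t$, and $Y_i=\sqrt{R_c}\,X_i+W_i$ for $i\in V_c$, with independent standard Gaussian noise $W$. Let $\gb-$ be the expectation over a sample $x$ from the posterior given $\cD$. Set
\[
f_n(t,R)\equiv\frac1NI(X;\cD),\qquad q_{n,c}(t,R)\equiv\frac1k\E|\gb{x_i}|^2\quad(i\in V_c).
\]
Then $f_n(\alpha,0)=I(X;G)/N$ and $f_n(0,R)=\sum_c\beta_c\iota_c(R_c)$. The derivative formulas for Gaussian and Poisson channels \cite{GSV,GSV2} give
\begin{equation}\label{der}
\frac{\partial f_n}{\partial R_c}=\frac{\beta_c}2(1-q_{n,c}),\qquad
\frac{\partial f_n}{\partial t}=\E\kappa(Z_e)-\E\int\gb\varphi\ln\gb\varphi\,d\nu ,
\end{equation}
where $\gb\varphi=\gb{\varphi(y,Z_e(x))}$; see Appendix \ref{app:channel} for the second one. All moments of $Z_e$ are bounded (Appendix \ref{app:mom}), so the $f_n$ are uniformly Lipschitz.

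We use the following standard properties. The function $f_n$ is concave in $t$, and concave in $R$. The overlap $q_{n,c}$ is continuous in $(t,R)$ and continuously differentiable in $R$. Its partial derivatives in $R$ are sums of squared posterior covariances, hence non-negative. Linear estimation gives $q_{n,c}\ge R_c/(1+R_c)$.

Both bounds follow from the fundamental sum rule, proved in Section \ref{sec:sum}:
\begin{equation}\label{sum}
\frac{\partial f_n}{\partial t}=\cI(q_n)+\cR_n,\qquad\lim_{n\to\infty}\int_{[0,K]^{1+d}}|\cR_n(t,R)|\,dt\,dR=0\quad\text{for every }K .
\end{equation}

\subsection{The upper bound: proof of Theorem \ref{thm:ub}}

For $d>1$ the function $\cI$ need not be concave, so a linear path does not suffice. We follow a maximizer instead, as in the Hopf formula for Hamilton--Jacobi equations (compare \cite{CMX}).

Fix $q\in[0,1)^d$, $\varepsilon>0$, and $K$ with $K/(1+K)\ge\max_cq_c$. A bar denotes the average over the box $R+[0,\varepsilon]^d$. The $q_{n,c}$ are non-negative and non-decreasing in $R$, so Harris' inequality for product measures gives $\overline{s(q_n)}\ge s(\bar q_n)$. Since $\cK$ is convex and increasing, \eqref{sum} implies
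\[
\partial_t\bar f_n(t,R)\le\cI(\bar q_n(t,R))+r_n(t)\quad\text{for all }R\in[0,K]^d,
\]
where $r_n(t)\equiv\varepsilon^{-d}\int_{[0,K+\varepsilon]^d}|\cR_n|\,dR$ satisfies $\int_0^\alpha r_n\to0$. Consider the Lipschitz function
\[
g_n(t)\equiv\max_{R\in[0,K]^d}\Big\{\bar f_n(t,R)-\frac12\sum_c\beta_cR_c(1-q_c)\Big\}.
\]
At a maximizer $R(t)$ we have $\bar q_{n,c}\ge q_c$ for every $c$. This follows from \eqref{der} if $R_c(t)<K$, and from the choice of $K$ otherwise. Hence, for almost every $t$,
\[
g_n'(t)=\partial_t\bar f_n(t,R(t))\le\cI(q)+r_n(t).
\]
Also $f_n(\alpha,0)\le g_n(\alpha)$ and $g_n(0)\le\sum_c\beta_c\Gamma_c(q_c)+\varepsilon/2$. Thus $\limsup_nf_n(\alpha,0)\le\Phi_\alpha(q)+\varepsilon/2$. Let $\varepsilon\to0$. The bound extends to $q\in[0,1]^d$ because $\Gamma_c$ is non-decreasing and $\cI$ is continuous. \qed

\subsection{The lower bound: proof of Theorem \ref{thm:lb}}

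We adapt the path as in \cite{BKMMZ}. Fix $K,\varepsilon>0$, and define $\Gamma_c^K$ by restricting the supremum in $\Gamma_c$ to $R\le K$. Since $\iota_c$ is strictly concave, the maximizer is continuous and non-decreasing in $q$. So there is a smooth non-decreasing $\rho_c:[0,1]\to[0,K]$ with
\[
\iota_c(\rho_c(q))-\tfrac12\rho_c(q)(1-q)\ge\Gamma_c^K(q)-\varepsilon\quad\text{for all }q .
\]
For $u\in[0,1]$ solve
\[
\frac{dR_c}{du}=\rho_c\big(q_{n,c}(\alpha(1-u),R(u))\big),\qquad R(0)\in[0,\varepsilon]^d .
\]
The vector field has non-negative divergence. By Liouville's formula, the injective map $R(0)\mapsto R(u)$ has Jacobian at least one. By \eqref{sum}, the integral of $|\cR_n|$ along the path therefore tends to zero on average over $R(0)$. Integrating \eqref{der} and \eqref{sum} along the path gives
\[
f_n(\alpha,R(0))=\sum_c\beta_c\iota_c(R_c(1))+\int_0^1\Big\{\alpha\cI(q_n)-\frac12\sum_c\beta_c\rho_c(q_{n,c})(1-q_{n,c})+\alpha\cR_n\Big\}du .
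\]
Monotonicity and concavity give $\iota_c(R_c(1))\ge\int_0^1\iota_c(\rho_c(q_{n,c}))\,du$. Averaging over $R(0)$, we obtain
\[
f_n(\alpha,0)+\frac\varepsilon2\ge\min_q\Big\{\sum_c\beta_c\Gamma_c^K(q_c)+\alpha\cI(q)\Big\}-\varepsilon-o(1).
\]
As $K\to\infty$, the continuous functions in braces increase to $\Phi_\alpha$ on a compact set, so their minima converge to $\min\Phi_\alpha$. Let $n\to\infty$, then $\varepsilon\to0$ and $K\to\infty$. \qed

\section{The fundamental sum rule: proof of \eqref{sum}}\label{sec:sum}

It suffices to argue along a subsequence on which $f_n$ converges locally uniformly to some $f$. Call $(t,R)$ \emph{regular} if $R\in(0,\infty)^d$ and the concave function $f(t,\cdot)$ is differentiable at $R$. For every $t$, almost every $R$ gives a regular point. At such a point, concavity and \eqref{der} show that $q_n(t,R)$ converges to some $q$, and that
\begin{equation}\label{reg}
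\epsilon_\tau\equiv\limsup_n\sum_c\beta_c\big(q_{n,c}(t,R+2\tau\mathbf 1)-q_{n,c}(t,R)\big)\longrightarrow0\quad\text{as }\tau\downarrow0 .
\end{equation}

A \emph{replica family} is a fixed number of arrays $x^1,\dots,x^L$ on one probability space, each distributed as $X$. Their mutual dependence is arbitrary. We say that the family \emph{has overlaps} $(q_c^{ab})$ if, for all $a,b,c$,
\begin{equation}\label{OC}
\sum_{i\in V_c}\E\big|(x_i^a)^\top Ax_i^b-q_c^{ab}\Tr A\big|=o(N)
\end{equation}
for every sequence of discrete random $k\times k$ matrices with $\|A\|\le1$ and $H(A)=o(N)$. The joint law of $A$ and the family is unrestricted.

\begin{lemma}[Overlap concentration]\label{lem:overlap}
(i) The family consisting of $X$ alone has overlaps equal to $1$.

(ii) At a regular point, the family formed by $X$ and any fixed number of independent posterior samples has overlaps $q_c^{aa}=1$ and $q_c^{ab}=q_c$ for $a\ne b$.
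\end{lemma}

\begin{lemma}[Approximate integration by parts]\label{lem:ibp}
Assume (h1) and (h2). Let a replica family have overlaps $(q_c^{ab})$, and put $s^{ab}\equiv\prod_\ell q^{ab}_{c(\ell)}$. Let $e$ be uniform on $\Omega$ and independent of the family, and let $Z^a\equiv Z_e(x^a)$. For every $\lambda\in\R^L$ and every $a$,
\begin{equation}\label{ibp}
\E\big[Z^ae^{\ii\sum_b\lambda_bZ^b}\big]=\ii\sum_bs^{ab}\lambda_b\;\E\big[e^{\ii\sum_b\lambda_bZ^b}\big]+o(1).
\end{equation}
Consequently $(Z^a)_{a\le L}$ converges in law to a centered Gaussian vector with covariance $(s^{ab})$.
\end{lemma}

Lemma \ref{lem:overlap}(i) and Lemma \ref{lem:ibp} are proved independently of Lemma \ref{lem:overlap}(ii), and are used in its proof. Together they give $Z_e\Rightarrow\mathcal N(0,1)$, so that $\E\kappa(Z_e)\to\cK(1)$.

Fix a regular point and let $s=s(q)$. By the two lemmas, the values of $Z_e$ on $X$ and on the posterior samples converge jointly to $\sqrt s\,V+\sqrt{1-s}\,V'_a$, with independent $V'_a$. Products of brackets are expectations over independent samples. The method of moments therefore gives
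\begin{equation}\label{cclt}
\big(Z_e,\gb{g(Z_e(x))}\big)\Rightarrow(Z,g_s)
\end{equation}
for every bounded and almost everywhere continuous $g$. If $\cY$ is finite, this yields $\E\int\gb\varphi\ln\gb\varphi\,d\nu\to\cK(s)$. The uniform approximation \eqref{quant} extends this to general $\cY$. So $\cR_n\to0$ at every regular point. Since $\cR_n$ is bounded, \eqref{sum} follows by dominated convergence. \qed

\section{Concentration of overlap: proof of Lemma \ref{lem:overlap}}

View $X$ as a vector in $\R^N$. Let $x$ be a posterior sample, $m\equiv\gb x$ and $\Sigma\equiv\E\,mm^\top$. Call a discrete random $N\times N$ matrix $B$ \emph{admissible} if $\|B\|\le1$ and $H(B)=o(N)$. We will show that for admissible $B$,
\begin{equation}\label{goal}
\E X^\top BX=\E\Tr B+o(N),\qquad \E X^\top Bx=\E\Tr B\Sigma+o(N).
\end{equation}

This implies the lemma. Take $B$ block diagonal, with blocks $\pm A$ on $V_c$ and $0$ elsewhere, the signs being those of the terms in \eqref{OC}. The signs add at most $n\ln2=o(N)$ to the entropy. The diagonal blocks of $\Sigma$ on $V_c$ are equal, lie between $0$ and $I$, have trace $kq_{n,c}$, and commute with the permutations $\pi_c$. By (h3) they differ from $q_cI$ by $o(k)$ in trace norm. Finally, by the Nishimori identity, any two members of the family have the law of $(X,x)$.

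We use Marton's transportation inequality \cite{Ma} in the following form. Let $\omega=(\omega_1,\dots,\omega_N)$ have independent coordinates and let $\Xi$ be any random variable. On an extension of the space there is a copy $\omega'$ of $\omega$, independent of $\Xi$, such that
\begin{equation}\label{marton}
\E\,\#\{j:\omega_j\ne\omega_j'\}\le\sqrt{N\,I(\omega;\Xi)/2}.
\end{equation}
With $\omega=X$ and $\Xi=B$, Cauchy--Schwarz and the bounded fourth moments give $\E|X-X'|^2=o(N)$. Hence $\E X^\top BX=\E X'^\top BX'+o(N)$, which is the first half of \eqref{goal}. This proves (i). For the second half we work at a regular point.

\subsection{Revealing $B$ does not move the posterior mean}

This step is a variant of the pinning argument \cite{Mo}. Let $U_\tau=\sqrt\tau X+W'$ with fresh Gaussian noise $W'$, and let $\hat m\equiv\E[X|\cD,x,B,U_\tau]$. Put $J(\tau)=I(X;U_\tau|\cD)$ and $\hat J(\tau)=I(X;U_\tau|\cD,x,B)$. Both are concave, with derivative equal to half the corresponding minimum mean-square error. Since $x$ and $X$ are independent given $\cD$, we have $0\le J-\hat J\le H(B)$. Thus
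\[
\E|X-\hat m|^2\ge\frac2\tau\big(\hat J(2\tau)-\hat J(\tau)\big)\ge\frac2\tau\big(J(2\tau)-J(\tau)-H(B)\big)\ge\mmse(X|\cD,U_{2\tau})-o(N).
\]
By Pythagoras and \eqref{reg},
\begin{equation}\label{stab}
\E|\hat m-m|^2\le N\epsilon_\tau+o(N).
\end{equation}
Projecting onto $(\cD,x,B)$ and letting $\tau\to0$ shows that $\E|\E[X|\cD,x,B]-m|^2=o(N)$. The same holds with $X$ and $x$ exchanged. Therefore
\[
\E X^\top Bx=\E\,m^\top Bm+o(N)=\E\Tr B-\E(X-m)^\top B(X-m)+o(N).
\]
It remains to prove that for admissible symmetric $B$ with $0\le B\le I$,
\begin{equation}\label{oneside}
\E(X-m)^\top B(X-m)\le\E\Tr B(I-\Sigma)+o(N).
\end{equation}
Indeed the two sides agree for $B=I$, so applying \eqref{oneside} to $I-B$ gives the reverse inequality. A general $B$ is handled through $I/2+(B+B^\top)/4$.

\subsection{Reduction to an entropy inequality}

For a deterministic matrix $0\le b\le I$ let $U^b=\sqrt\tau\,b^{1/2}X+W'$ and $j(b)=I(X;U^b|\cD)$. The observation $U^b$ is a degraded version of $U_\tau$. The I-MMSE formula \cite{GSV} therefore gives
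\[
j(b)\le\frac\tau2\Tr b(I-\Sigma),\qquad I(X;U^B|\cD,B)\ge\frac\tau2\,\E(X-\hat m)^\top B(X-\hat m).
\]
In view of \eqref{stab}, inequality \eqref{oneside} follows once we show, for each fixed $\tau$, that
\begin{equation}\label{ent}
I(X;U^B|\cD,B)\le\E j(B)+o(N).
\end{equation}

\subsection{Proof of \eqref{ent}}

Fix $\delta>0$, and replace $\cD$ by $\cD^\circ=(G^\circ,Y)$, where $G^\circ$ is the degraded process of Lemma \ref{lem:coarse}. This can only increase the left side of \eqref{ent}, which equals $h(U^B|\cD,B)-h(W')$. It increases $j(b)$ by at most $I(X;G_t|G^\circ)\le\delta N$. So it suffices to treat $\cD^\circ$. The process $G^\circ$ has finitely many labels, with intensities $(tN/|\Omega|)\psi(y,Z_e)$ where $0<\eta\le\psi\le K$.

Let $p_b(\cdot|\cD^\circ)$ be the conditional density of $U^b$. By Gibbs' inequality,
\begin{equation}\label{gibbs}
h(U^B|\cD^\circ,B)\le-\E\ln p_B(U^B|\cD^\circ).
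\end{equation}
If $(X,\cD^\circ)$ were independent of $B$, the right side would equal $\E j(B)+h(W')$. We reach that situation by a coupling, in the spirit of the Wasserstein continuity of entropy \cite{PW}.

\emph{Regularity of the density.} Let $\mu$ be the posterior given $G^\circ$ alone. Up to a constant, $\ln p_b$ is a difference of two terms of the form
\[
\Lambda(G^\circ,v)=\ln\int e^{-|v-Ax|^2/2}\mu(dx),
\]
with $v=(Y,U^b)$ or $v=Y$, and $\|A\|\le C$. Adding or deleting one point of $G^\circ$ changes $\Lambda$ by at most $\ln(K/\eta)$. Tilting $\mu$ by a decreasing function of $|v-Ax|$ lowers the mean of $|v-Ax|$. Hence
\[
|\nabla_v\Lambda|\le|v|+C\Big(\int|x|^2d\mu\Big)^{1/2},
\]
and the right side has second moment $O(N)$. Consider any replacement of $(X,W,G^\circ)$ by a copy with the same law, keeping $W'$ fixed. If $(X,W)$ moves by $o(N)$ in mean square, and $G^\circ$ changes by $o(N)$ points on average, then the right side of \eqref{gibbs} changes by $o(N)$.

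\emph{The coupling.} Generate $G^\circ$ from $N$ independent packets $\Pi_1,\dots,\Pi_N$. Each packet holds a Poisson number, of bounded mean, of uniform candidates $(e,y,u)$ with $u\in[0,K]$. A candidate is kept when $u\le\psi(y,Z_e)$.

First apply \eqref{marton} to $\omega_j=(W_j,\Pi_j)$ and $\Xi=(X,B)$. Here $I(\omega;\Xi)\le H(B)$, because $\omega$ is independent of $X$. By Cauchy--Schwarz this is a replacement of the kind just described. After it, $(W,\Pi)$ is independent of $(X,B)$.

Next construct $X'$ from $(X,B)$ and fresh randomness, as after \eqref{marton}, and replace $X$ by $X'$. The packets are independent of $(X,X')$. So the expected number of candidates whose status changes is at most
\[
CN\sum_y\E\big|\psi(y,Z_e(X))-\psi(y,Z_e(X'))\big|,
\]
with $e$ uniform. Since $\E|X-X'|^2=o(N)$, part (i) shows that the family $(X,X')$ has all overlaps equal to $1$. Lemma \ref{lem:ibp} then gives $(Z_e(X),Z_e(X'))\Rightarrow(Z,Z)$. As $\psi$ is bounded and continuous almost everywhere, the last display is $o(N)$. The signal and the data are now independent of $B$, which proves \eqref{ent}. \qed

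\section{Approximate integration by parts: proof of Lemma \ref{lem:ibp}}

By (h1) we can choose $n_0=o(n)$ such that $k=o(M)$, where $M\equiv n_0^{p-1}$. The proof rests on this choice: $O(n_0)$ rows have negligible entropy, but they generate many more than $k$ test vectors.

We make two reductions. After a uniform random relabeling within each class, the rows $u_i\equiv(x_i^a)_{a\le L}\in\R^{Lk}$ are exchangeable within classes, and $e$ may be taken fixed. Next, replace each entry by its conditional expectation with respect to a finite partition of $\R$, rescaled to have variance one. Let the partitions be refined slowly with $n$. This changes each entry, and each $Z^a$, by $o(1)$ in $L^2$. It preserves \eqref{OC}, and the entries remain centered and uniformly sub-Gaussian. We may therefore assume that
\begin{equation}\label{lowent}
H(u_{S'})=o(N)\quad\text{for every set $S'$ of at most $pn_0$ nodes.}
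\end{equation}

Fix disjoint sets $S_\ell\subset V_{c(\ell)}$ of size $n_0$, for $2\le\ell\le p$. Let $S$ be their union and fix $i\in V_{c(1)}\setminus S$. For $J=(j_2,\dots,j_p)\in S_2\times\dots\times S_p$ put
\[
\theta_J^a\equiv\sqrt k\,\T(\cdot,x^a_{j_2},\dots,x^a_{j_p})\in\R^k,\qquad Z_J^a\equiv Z_{(i,J)}(x^a)=\frac{x_i^a\cdot\theta_J^a}{\sqrt k}.
\]
Averages over the $M$ tuples are denoted by $\avg$. Let $\Theta^a$ be the $M\times k$ matrix with rows $\theta_J^a/\sqrt M$. Appendix \ref{app:mom} shows that
\begin{equation}\label{mom}
\E\,\theta^a_J(\theta^a_J)^\top=I,\qquad\E|\theta^a_J|^4\le Ck^2,\qquad\E(\theta^a_J\cdot\theta^a_{J'})^4\le Ck^2\quad(J\ne J').
\end{equation}
In particular $\E\|\Theta^a\|_4^4=\avg_{J,J'}\E(\theta^a_J\cdot\theta^a_{J'})^2\le Ck+Ck^2/M\le Ck$.

\subsection{Removing one row at a time}

\begin{lemma}\label{lem:row}
Let $|S'|\le pn_0$ and $j\in V_c\setminus S'$. Let $D^a$ and $D^b$ be matrices with $k$ columns that are functions of $x^a_{S'}$ and $x^b_{S'}$ respectively, with $\E\|D^a\|_4^4+\E\|D^b\|_4^4\le Ck$. Let $A$ be a function of $u_{S'}$ with $\|A\|\le C$. Then
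\[
\E\big|(D^ax_j^a)^\top A(D^bx_j^b)-q_c^{ab}\Tr\big((D^a)^\top AD^b\big)\big|=o(k).
\]
\end{lemma}
\begin{proof}
Let $P^a$ be the spectral projector of $(D^a)^\top D^a$ on $[0,K]$. Distinct rows of one replica are independent, so $x_j^a$ is isotropic and independent of $D^a$. Thus
\begin{equation}\label{trunc}
\E|D^a(I-P^a)x_j^a|^2=\E\|D^a(I-P^a)\|_F^2\le Ck/K,\qquad\E|D^ax_j^a|^2=\E\|D^a\|_F^2\le Ck,
\end{equation}
and likewise for $b$. Replacing $D^a,D^b$ by $D^aP^a,D^bP^b$ therefore changes both terms by $O(k/\sqrt K)$ in $L^1$. The matrix $(D^aP^a)^\top AD^bP^b$ has norm at most $CK$, and entropy $o(N)$ by \eqref{lowent}. Apply \eqref{OC} to it, and use the exchangeability of the nodes in $V_c\setminus S'$. Then let $K\to\infty$.
\end{proof}

Write $q'\equiv\prod_{\ell\ge2}q^{ab}_{c(\ell)}$. Let $A$ be a $k\times k$ matrix of bounded norm that is a function of the rows in $(S\cup\{i\})\setminus J$. We claim that
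\begin{equation}\label{peel}
\E\big|(\theta_J^a)^\top A\theta_J^b-q'\Tr A\big|=o(k).
\end{equation}
To see this, contract $\sqrt k\,\T$ with $x^a_{j_2},\dots,x^a_{j_{\ell-1}}$. View the result as a matrix $D_\ell^a$ from mode $\ell$ to the modes $1,\ell+1,\dots,p$. By \eqref{schatten}, $\E\|D^a_\ell\|_4^4\le Ck$. Put
\[
Q_\ell\equiv(D_\ell^ax^a_{j_\ell})^\top(A\otimes I)(D^b_\ell x^b_{j_\ell})\quad(2\le\ell\le p),\qquad Q_1\equiv\Tr A .
\]
Then $Q_p=(\theta_J^a)^\top A\theta_J^b$ and $\Tr\big((D_\ell^a)^\top(A\otimes I)D_\ell^b\big)=Q_{\ell-1}$. For $\ell=2$ this uses the first identity in \eqref{mom}. Lemma \ref{lem:row} gives $Q_\ell=q^{ab}_{c(\ell)}Q_{\ell-1}+o(k)$ in $L^1$, and \eqref{peel} follows.

Applying Lemma \ref{lem:row} to the row $i$ with $D=\Theta$, and then \eqref{peel} with $A=I$, we get
\begin{equation}\label{cov}
\avg_JZ_J^aZ_J^b=q^{ab}_{c(1)}\avg_J\frac{\theta_J^a\cdot\theta_J^b}k+o(1)=s^{ab}+o(1)\quad\text{in }L^1 .
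\end{equation}

Now fix $\lambda$ and define
\[
\vartheta_J\equiv\frac{(\lambda_b\theta_J^b)_{b\le L}}{\sqrt k},\qquad\zeta_J\equiv\vartheta_J\cdot u_i=\sum_b\lambda_bZ_J^b,\qquad\chi_J\equiv\mathbf 1\{|\vartheta_J|^2\le|\lambda|^2+1\}.
\]
Taking $A=I$ in \eqref{OC} forces $q_c^{aa}=1$, so \eqref{peel} gives $\mathbb P(\chi_J=0)\to0$. Let $\gamma$ be $\avg_Je^{\ii\zeta_J}$ rounded to a complex grid of mesh $1/k$, and let $w_J\equiv\chi_J(e^{\ii\zeta_J}-\gamma)$. These weights are bounded, and $\avg_Jw_J\to0$ in $L^1$.

\begin{lemma}\label{lem:frob}
For all $a,b$ we have $\E\big\|\avg_Jw_J\,\theta_J^a(\theta_J^b)^\top\big\|_F^2=o(k)$.
\end{lemma}
\begin{proof}
The left side equals $\E\avg_J\bar w_J\avg_{J'}w_{J'}(\theta_J^a\cdot\theta_{J'}^a)(\theta_J^b\cdot\theta^b_{J'})$. By symmetry it suffices to show, for one fixed $J$, that the inner average is $o(k)$ in $L^1$. By \eqref{mom}, the tuples $J'$ that meet $J$ contribute $O(k/n_0+k^2/M)=o(k)$.

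Let $\tilde\Theta^a$ consist of the rows of $\Theta^a$ with $J'$ disjoint from $J$. Let $g_{J'}$ be any bounded function of $(u_i,u_{J'})$. The vector $\theta_J^a$ is isotropic and independent of $\tilde\Theta^a$, so we may truncate $\tilde\Theta^a$ and $\tilde\Theta^b$ as in \eqref{trunc} and apply \eqref{peel}. This gives, in $L^1$,
\[
(\tilde\Theta^a\theta_J^a)^\top\mathrm{diag}(g)(\tilde\Theta^b\theta_J^b)=\frac{q'}M\sum_{J'\cap J=\emptyset}g_{J'}\,\theta^a_{J'}\cdot\theta^b_{J'}+o(k)=kq'^2\avg_{J'}g_{J'}+o(k).
\]
The last step is \eqref{peel} with $A=I$. Use this for $g=\chi e^{\ii\zeta}$ and for $g=\chi$, and subtract $\gamma$ times the second identity from the first. The inner average is then $kq'^2\avg_{J'}w_{J'}+o(k)=o(k)$.
\end{proof}

\subsection{An unbiased estimator from a very noisy row}

Let $v_J\equiv e^{\ii\zeta_J}-\ii\gamma\zeta_J$. We will show that
\begin{equation}\label{stein}
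\E\avg_JZ_J^av_J\to0 .
\end{equation}
This gives \eqref{ibp}. Indeed, by \eqref{cov}, $\E[\gamma\avg_JZ_J^a\zeta_J]=\sum_bs^{ab}\lambda_b\,\E\gamma+o(1)$, and $\E\gamma=\E e^{\ii\zeta_J}+o(1)$.

Fix a large $\sigma$ and let $\tilde u=u_i+\sigma W''$, with $W''$ an independent standard Gaussian vector. Let $P$ be the spectral projector of $(\Theta^a)^\top\Theta^a$ on $[0,\sigma]$. Define
\[
\xi\equiv P\avg_J\chi_J\,\theta_J^a\Big(e^{\ii\vartheta_J\cdot\tilde u+\sigma^2|\vartheta_J|^2/2}-\ii\gamma\,\vartheta_J\cdot\tilde u\Big)\in\mathbb C^k .
\]
In what follows $C$ does not depend on $\sigma$, and $o(1)$ is taken at fixed $\sigma$.

\emph{Mean.} The expectation of $\xi$ over $W''$ is $\xi_0=P\avg_J\chi_J\theta_J^av_J$. We remove $P$ using \eqref{trunc}, and $\chi_J$ using the bounded moments of the $Z^b_J$. This gives
\begin{equation}\label{mean}
\Big|\E\avg_JZ_J^av_J-\frac{\E\,x_i^a\cdot\xi}{\sqrt k}\Big|\le\frac C{\sqrt\sigma}+o(1).
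\end{equation}

\emph{Norm.} Decompose $\xi$ into Hermite components in $W''$, which are orthogonal. The component of degree zero satisfies
\[
\E|\xi_0|^2\le\E\,\|\Theta^aP\|^2\avg_J|v_J|^2\le C\sigma .
\]
The component of degree one is $\ii\sigma P\avg_Jw_J\theta_J^a\vartheta_J^\top W''$. Its second moment is $o(1)$ by Lemma \ref{lem:frob}. For the higher degrees we use
\[
\E\Big[e^{\ii\sigma\vartheta\cdot W''+\sigma^2|\vartheta|^2/2}\,e^{-\ii\sigma\vartheta'\cdot W''+\sigma^2|\vartheta'|^2/2}\Big]=e^{\sigma^2\vartheta\cdot\vartheta'}.
\]
Their total second moment is therefore at most
\[
\E\avg_{J,J'}\chi_J\chi_{J'}|\theta_J^a\cdot\theta_{J'}^a|\,\big(e^{\sigma^2\vartheta_J\cdot\vartheta_{J'}}-1-\sigma^2\vartheta_J\cdot\vartheta_{J'}\big).
\]
When $\chi_J\chi_{J'}=1$, the exponent is bounded and the last factor is at most $C_\sigma(\vartheta_J\cdot\vartheta_{J'})^2$. By \eqref{mom} and Cauchy--Schwarz, the terms $J\ne J'$ contribute $O(k^{-1/2})$. The terms $J=J'$ contribute $O(k/M)$. Altogether
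\begin{equation}\label{norm}
\E|\xi|^2\le C\sigma+o(1).
\end{equation}

\emph{Information.} The vector $\xi$ is a function of $\mathcal F\equiv(u_S,\gamma,\tilde u)$. The rows $x_j^a$ with $j\in V_{c(1)}\setminus S$ are independent, and they are exchangeable given $u_S$. Hence $I(x_i^a;u_S)\le H(u_S)/|V_{c(1)}\setminus S|=o(k)$. Also $H(\gamma)=O(\ln k)$, and $\tilde u$ adds at most $\E|u_i|^2/(2\sigma^2)$ to the information. Thus
\[
I(x_i^a;\mathcal F)\le\frac{Lk}{2\sigma^2}+o(k).
\]
We have $\E e^{v\cdot x_i^a}\le e^{C|v|^2}$ for all $v$. By the Donsker--Varadhan inequality, any law at relative entropy $D$ from that of $x_i^a$ has a mean of squared norm at most $4CD$. Therefore
\[
\E\big|\E[x_i^a|\mathcal F]\big|^2\le Ck/\sigma^2+o(k).
\]

With \eqref{norm} and Cauchy--Schwarz, this gives $|\E\,x_i^a\cdot\xi|/\sqrt k\le C/\sqrt\sigma+o(1)$. Insert this in \eqref{mean} and let $n\to\infty$, then $\sigma\to\infty$. We obtain \eqref{stein}, hence \eqref{ibp}.

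Finally, the $Z^a$ have bounded second moments. So the characteristic function $\phi$ of any limit point of $(Z^a)$ solves $\partial_a\phi=-\sum_bs^{ab}\lambda_b\,\phi$ with $\phi(0)=1$. It is therefore that of the claimed Gaussian. \qed

\appendix
\section{Properties of the channel}\label{app:channel}

For a finite partition $\cP$ of $\cY$, let $\varphi^\cP$ be the $\nu$-average of $\varphi$ over the cells. Let
\[
\delta_\cP(z)\equiv\int\varphi\ln\frac\varphi{\varphi^\cP}\,d\nu=\kappa(z)-\int\varphi^\cP\ln\varphi^\cP d\nu\ge0 .
\]
Along a generating sequence of refinements, $\delta_\cP(z)\downarrow0$ by martingale convergence, so $\E\delta_\cP(Z)\to0$. For fixed $\cP$, hypothesis (h4), the convergence $Z_e\Rightarrow Z$ and the moment bounds give $\E\delta_\cP(Z_e)\to\E\delta_\cP(Z)$. By joint convexity of relative entropy, any average $\gb-$ over $z$ satisfies
\begin{equation}\label{quant}
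0\le\int\gb\varphi\ln\gb\varphi\,d\nu-\int\gb{\varphi^\cP}\ln\gb{\varphi^\cP}\,d\nu\le\gb{\delta_\cP}.
\end{equation}

Let $G^\cP$ be $G_t$ with each label replaced by its cell. Compare the conditional law of the labels with $\nu$ conditioned on the cells. This gives
\begin{equation}\label{loss}
I(X;G_t|G^\cP)\le tN\,\E\delta_\cP(Z_e).
\end{equation}
For finite $\cY$, the second formula in \eqref{der} holds because an increment $dt$ produces at most one point, up to probability $O(dt^2)$. Refining $\cP$ at fixed $n$ in \eqref{quant} and \eqref{loss} extends it to general $\cY$.

\begin{lemma}\label{lem:coarse}
For $t\ge0$ and $\delta>0$, one can generate from $G_t$ and independent randomness a Poisson process $G^\circ$ with finitely many labels and intensities $(tN/|\Omega|)\psi(y,Z_e)$. The function $\psi$ does not depend on $n$, is continuous almost everywhere, and lies between two positive constants. For large $n$, $I(X;G_t|G^\circ)\le\delta N$.
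\end{lemma}
\begin{proof}
Choose $\cP$ with $t\,\E\delta_\cP(Z)<\delta/2$. Add to $G^\cP$ independent noise points, so that $\psi=\varphi_F+\eta$ on each cell $F$. To recover $G^\cP$ from $G^\circ$ it suffices to mark the noise points. A Bernoulli$(\eta)$ code for the marks has expected length $O(N\eta\ln(1/\eta))$. For small $\eta$ this is below $\delta N/2$, and we conclude with \eqref{loss}.
\end{proof}

\begin{lemma}\label{lem:K}
The function $\cK$ is continuous, convex and strictly increasing on $[0,1]$.
\end{lemma}
\begin{proof}
Convexity is known from \cite{BKMMZ}; we include the argument. By \eqref{quant} and $L^2$ approximation in $z$, $\cK$ is a uniform limit of finite positive combinations of functions $s\mapsto\E g_s\ln g_s$. Here $g$ is smooth, has bounded derivatives, and lies between two positive constants. Represent $g_s$ as the martingale $\E[g(B_1)|B_s]$ of a Brownian motion. It\^o's formula gives
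\[
\frac d{ds}\E g_s\ln g_s=\frac12\E\frac{((g')_s)^2}{g_s}.
\]
This is non-negative, and it is non-decreasing because $(a,b)\mapsto a^2/b$ is convex. So $\cK$ is continuous, convex and non-decreasing. If $\cK(s)=\cK(0)$ for some $s>0$, then every $(\varphi_F)_s$ is constant. The Hermite expansion then shows that every $\varphi_F$ is constant almost everywhere, contrary to (h4). With convexity this gives strict monotonicity.
\end{proof}

\section{Moments of contractions: proof of \eqref{mom}}\label{app:mom}

Let $r$ be even, let $A_j$ be matrices, and let $\varepsilon_j$ be independent, centered and uniformly sub-Gaussian. The non-commutative Khintchine inequality \cite{LP} states that
\[
\E\Big\|\sum_j\varepsilon_jA_j\Big\|_r^r\le C_r\Big(\Big\|\Big(\sum_jA_jA_j^\top\Big)^{1/2}\Big\|_r^r+\Big\|\Big(\sum_jA_j^\top A_j\Big)^{1/2}\Big\|_r^r\Big).
\]
The sub-Gaussian case follows from the Gaussian one by symmetrization and the contraction principle. The two terms are the Schatten norms of the horizontal and vertical concatenations of the $A_j$.

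Let $D$ be obtained by contracting some modes of $\sqrt k\,\T$ with independent rows, and flattening the remaining modes. Iterating the inequality, as in \cite{HP}, bounds $\E\|D\|_r^r$ by a constant times the largest $r$-th power of a Schatten norm among the flattenings of $\sqrt k\,\T$ that extend that of $D$. All of these have squared Frobenius norm $k$. Hence $\E|\theta_J|^r\le C_rk^{r/2}$ and $\E|Z_e|^r\le C_r$. If $D$ has at least one mode on each side, they also have operator norm at most one by (h2), and then
\begin{equation}\label{schatten}
\E\|D\|_r^r\le C_rk .
\end{equation}
The flattening of $\sqrt k\,\T$ along mode $1$ has $k$ rows, operator norm at most one and squared Frobenius norm $k$. Its rows are therefore orthonormal, which means $\E\,\theta_J\theta_J^\top=I$.

Finally let $J\ne J'$. Contract the modes on which they agree. Let $D$ be the resulting matrix, with mode $1$ indexing its $k$ rows and the modes on which they differ indexing its columns. Given the common rows, $\theta_J\cdot\theta_{J'}$ is a multilinear form in independent rows, with coefficient tensor $D^\top D$. The scalar Khintchine inequality and \eqref{schatten} give
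\[
\E(\theta_J\cdot\theta_{J'})^4\le C\,\E\|D\|_4^8\le Ck\,\E\|D\|_8^8\le Ck^2 .
\]

\section{Estimation error: proofs of Theorem \ref{thm:mmse} and Corollary \ref{cor}}\label{app:mmse}

\begin{proof}[Proof of Theorem \ref{thm:mmse}]
The function $t\mapsto\min\Phi_t$ is concave. Its one-sided derivatives are the extreme values of $\cI$ on the set of minimizers. By Lemma \ref{lem:K}, our assumption is thus equivalent to differentiability at $\alpha$, which fails only on a countable set.

Pass to a subsequence with $f_n\to f$, so that $f(t,0)=\min\Phi_t$. Choose $R^j\to0$ with $(\alpha,R^j)$ regular. Let $\gb-_j$ and $s_j$ be the corresponding bracket and value of $s(q)$, and let $\gb-_0$ be the bracket at $R=0$. By Section \ref{sec:sum}, $\partial_tf_n(\alpha,R^j)\to\cK(1)-\cK(s_j)$. This limit is a supergradient of $f(\cdot,R^j)$ at $\alpha$. Since $f(\cdot,R^j)\to f(\cdot,0)$, we get $\cK(s_j)\to\cK(s_*)$, hence $s_j\to s_*$. Side information can only lower the error. So \eqref{cclt}, after truncating $g$, gives the lower bound.

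By concavity, $\partial_tf_n(\alpha,0)\to\cK(1)-\cK(s_*)$. By \eqref{der} and the log-sum inequality,
\[
\partial_tf_n(\alpha,0)-\partial_tf_n(\alpha,R^j)=\E\int\Big(\gb\varphi_j\ln\frac{\gb\varphi_j}{\gb\varphi_0}-\gb\varphi_j+\gb\varphi_0\Big)d\nu\ge\frac1C\,\E\big(\gb{\varphi_F}_j-\gb{\varphi_F}_0\big)^2 .
\]
The left side vanishes as $n\to\infty$ and then $j\to\infty$. With \eqref{cclt} this yields
\[
(Z_e,\gb{\varphi_F}_0)\Rightarrow(Z,(\varphi_F)_{s_*}),
\]
which settles the case $g=\varphi_F$.

If $s_*=0$, the lower bound is attained by a constant estimator. If $0<s_*<1$ and $\varphi_F$ is monotone and non-constant, then $(\varphi_F)_{s_*}$ is a strictly monotone function of $V$. So $g_{s_*}$ is an $L^2$ limit of bounded continuous functions of $(\varphi_F)_{s_*}$. The same functions of $\gb{\varphi_F}_0$ are estimators whose errors approach the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
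Take $\nu=\mathcal N(0,\Delta)$, so that $\kappa(z)=z^2/(2\Delta)$ and (h4) holds. Then
\[
\cK(1)-\cK(s)=\frac12\ln\Big(1+\frac{1-s}\Delta\Big),\qquad\Gamma(q)=-\frac12\ln(1-q)-\frac q2=\sum_{j\ge2}\frac{q^j}{2j}.
\]
The function $\Gamma$ is strictly convex in $\ln q$. So for $d=p$ the minimizers have equal coordinates, and we get \eqref{gauss}. Moreover $s_*<1$, and $\varphi_{(0,\infty)}$ is increasing, so the last part of Theorem \ref{thm:mmse} applies.

For $p\ge3$ and $0<q<1$, the inequality of arithmetic and geometric means gives $(1-q^p)/(1-q)\ge pq^{(p-1)/2}\ge pq^{p-2}$. Hence, for $\alpha\le1$,
\[
\frac q{1-q}-\frac{\alpha pq^{p-1}}{\Delta+1-q^p}>0 .
\]
The left side is the derivative of the expression in braces in \eqref{gauss}. So $q=0$ is the only minimizer.

For $\alpha>1$, that expression equals $\ln(1/\Delta)+O(1)$ at $q=1-\Delta$. On any fixed interval $[0,1-\delta]$ it is at least $\alpha\ln(\delta/\Delta)$. So the minimizers tend to $1$ as $\Delta\to0$, locally uniformly in $\alpha>1$. The error is monotone in $\alpha$, which takes care of the countably many exceptional values.
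\end{proof}

\end{document}
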